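# Non-negativity of the shared-exclusion information atoms from repeated draws

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared-exclusion measure of Makkeh, Gutknecht, and Wibral splits pointwise mutual information into informative and misinformative atoms on the redundancy lattice. Their main theorem states that both kinds of atoms are non-negative. Its original proof is an induction on alternating sums of logarithms, using convex analysis and a family of lattice mappings. We give a proof of a few lines that uses only the power series of the logarithm. It holds for any finite number of discrete sources and every realization of positive probability. Draw $k$ independent outcomes and record the minimal collections of sources that exclude all of them. Each atom, in nats, is the probability that this record equals the atom's antichain, summed over $k$ with weights $1/k$. The formula also determines exactly which informative and misinformative atoms vanish.

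## I. Introduction

When the information in several sources is cut into shared, unique, and synergistic pieces, why should no piece be negative? And if the pieces are defined only by repeated subtraction, is there something that each of them counts? We answer both questions for the informative and misinformative pieces of the shared-exclusion decomposition.

Partial information decomposition (PID) goes back to Williams and Beer [1]. They arranged the possible information contributions on a lattice of antichains and obtained their sizes, the *atoms*, by Möbius inversion of a redundancy measure. Finn and Lizier [2] carried this scheme over to single realizations. As pointwise mutual information can be negative, they decomposed its informative and misinformative components separately. Both constructions define redundancy through a minimum, which gives non-negative atoms but is an obstacle to differentiability.

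Makkeh, Gutknecht, and Wibral [3] removed this obstacle with their measure $i_\cap^{\mathrm{sx}}$, built from the probability mass that several collections of sources exclude in common. The symmetry, monotonicity, and differentiability of its two components follow quickly from the definition. The hard result is that the atoms of both components are non-negative [3, Theorem IV.3]. The proof in [3] writes an atom as an alternating sum over the meets of the children of a node. It sorts these children by probability mass and constructs lattice mappings that preserve mass differences. It then runs an induction on the number of children, carrying along the convexity of iterated differences of the logarithm. The result is quoted in later work [4, 5], and we know of no other proof.

Here we avoid the alternating sum altogether. We exhibit non-negative numbers that solve the equations defining the atoms, and these equations have only one solution. No lemma of [3] is used.

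The ingredients have precedents. In the theory of random sets it is standard that taking the union of $k$ independent copies raises a containment probability to the $k$th power [6, 7]. Li [8, Sec. X] measures pointwise information by a harmonic sum along a sequence of independent draws. Passing from a monotone function to the minimal sets on which it exceeds a threshold is the usual way to invert minimum-type measures; a general statement is given by Jansma and Rosas [9]. Our contribution is to see that these ideas together yield the atoms of $i_\cap^{\mathrm{sx}\pm}$.

Section II recalls the definitions, and Section III associates a random antichain with repeated draws. Section IV states the results and contains the whole proof of non-negativity. Sections V and VI give a discussion and examples. The remaining short proofs are in Appendix A.

## II. Definition of the measure and its atoms

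Let $S_1,\dots,S_n$ (the sources) and $T$ (the target) be discrete random variables on a probability space $(\Omega,\mathfrak A,\mathbb P)$. Throughout, we fix a realization $(t,s)=(t,s_1,\dots,s_n)$ with $p(t,s)>0$.

A *collection* is a nonempty subset $\mathbf a$ of $[n]=\{1,\dots,n\}$. It *excludes* an outcome $\omega\in\Omega$ if $S_i(\omega)\neq s_i$ for some $i\in\mathbf a$. For a nonempty family $\alpha$ of collections, the *shared exclusion* is the event

$$
E_\alpha=\{\omega\in\Omega:\ \text{every }\mathbf a\in\alpha\text{ excludes }\omega\}.
$$

Put $\mathbb P_+=\mathbb P$ and $\mathbb P_-=\mathbb P(\,\cdot\mid T=t)$. The informative and misinformative shared information of [3] are

$$
i_\cap^{\mathrm{sx}\pm}(t:\alpha)=-\log_2\bigl(1-\mathbb P_\pm(E_\alpha)\bigr), \tag{1}
$$

and $i_\cap^{\mathrm{sx}}=i_\cap^{\mathrm{sx}+}-i_\cap^{\mathrm{sx}-}$. This is the definition in [3], because the complement of $E_\alpha$ is $\bigcup_{\mathbf a\in\alpha}\bigcap_{i\in\mathbf a}\{S_i=s_i\}$. That complement contains $\{S=s\}$, so $\mathbb P_\pm(E_\alpha)<1$.

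The *redundancy lattice* $\mathscr A([n])$ consists of the antichains, that is, the nonempty families of collections none of which contains another. It is ordered by

$$
\beta\preceq\alpha\iff\text{every }\mathbf a\in\alpha\text{ contains some }\mathbf b\in\beta. \tag{2}
$$

The atoms $\pi_\pm^{\mathrm{sx}}$ are defined by

$$
i_\cap^{\mathrm{sx}\pm}(t:\alpha)=\sum_{\beta\preceq\alpha}\pi_\pm^{\mathrm{sx}}(t:\beta)\qquad\text{for all }\alpha\in\mathscr A([n]). \tag{3}
$$

This system has exactly one solution, since the equation for $\alpha$ determines the atom at $\alpha$ from the atoms strictly below it. The net atoms are $\pi^{\mathrm{sx}}=\pi_+^{\mathrm{sx}}-\pi_-^{\mathrm{sx}}$.

## III. Antichains from shared exclusions of repeated draws

Equation (1) involves the chance that one random outcome is excluded by all members of $\alpha$. We now ask the same about several outcomes.

For $k\ge1$, draw $\omega_1,\dots,\omega_k$ independently from $\mathbb P_\pm$, and write $\Pr_\pm$ for their joint law. Call a collection *decisive* if it excludes each of the $k$ draws, and let

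$$
\Gamma_k=\{\text{inclusion-minimal decisive collections}\}.
$$

If there is a decisive collection, then $\Gamma_k$ is a node of $\mathscr A([n])$. Otherwise $\Gamma_k$ is empty and equals no node.

One may think of the draws as $k$ rival candidates for the observed realization. Then $\Gamma_k$ lists the minimal ways of looking at the sources that rule out every rival.

## IV. Lattice structure and differentiability

### A. Lattice structure

The following theorem contains [3, Theorem IV.3].

**Theorem IV.1.** *For discrete $S_1,\dots,S_n,T$, every realization with $p(t,s)>0$, and every $\beta\in\mathscr A([n])$,*

$$
\pi_\pm^{\mathrm{sx}}(t:\beta)=\frac1{\ln2}\sum_{k=1}^\infty\frac{\Pr_\pm(\Gamma_k=\beta)}{k}. \tag{4}
$$

*In particular, the atoms $\pi_+^{\mathrm{sx}}$ and $\pi_-^{\mathrm{sx}}$ are non-negative.*

*Proof.* Let $\alpha\in\mathscr A([n])$. All $k$ draws lie in $E_\alpha$ exactly when every $\mathbf a\in\alpha$ is decisive. Supersets of decisive collections are decisive, so $\mathbf a$ is decisive exactly when it contains a member of $\Gamma_k$. By (2), all $k$ draws therefore lie in $E_\alpha$ exactly when $\Gamma_k$ is a node $\beta\preceq\alpha$. As the draws are independent,

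$$
\mathbb P_\pm(E_\alpha)^k=\sum_{\beta\preceq\alpha}\Pr\nolimits_\pm(\Gamma_k=\beta).
$$

Divide by $k\ln2$ and sum over $k$. Since $\sum_{k\ge1}x^k/k=-\ln(1-x)$ for $0\le x<1$, definition (1) gives

$$
i_\cap^{\mathrm{sx}\pm}(t:\alpha)=\sum_{\beta\preceq\alpha}\ \frac1{\ln2}\sum_{k=1}^\infty\frac{\Pr_\pm(\Gamma_k=\beta)}{k}.
$$

All terms are non-negative and the left side is finite, so each inner series converges. Thus the right side of (4) solves (3), whose solution is unique. ∎

For completeness we also recover the two other structural results of [3], its Theorems IV.1 and IV.2. The proof is in Appendix A.

**Theorem IV.2.** *Under the same assumptions, $i_\cap^{\mathrm{sx}\pm}$ satisfy the pointwise Williams and Beer axioms of [2]:*

1. *(Symmetry) They do not depend on the order of the collections.*
2. *(Monotonicity) Adding a collection does not increase them, and leaves them unchanged if it contains a collection already present.*
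3. *(Self-redundancy) For a single collection $\mathbf a$ they equal $-\log_2p(s_{\mathbf a})$ and $-\log_2p(s_{\mathbf a}\mid t)$, respectively, where $s_{\mathbf a}=(s_i)_{i\in\mathbf a}$.*

*Moreover, they are nondecreasing on the redundancy lattice.*

Since (4) involves no cancellation, it also shows when an atom is zero. Let $M(\omega)=\{i:S_i(\omega)=s_i\}$ be the *agreement set* of an outcome. For a node $\beta$, let $\beta^*$ be the family of maximal subsets of $[n]$ that contain no member of $\beta$. Here the empty set is allowed as a subset.

**Theorem IV.3.** *Under the same assumptions, $\pi_\pm^{\mathrm{sx}}(t:\beta)>0$ if and only if $\mathbb P_\pm(M=\mathbf m)>0$ for every $\mathbf m\in\beta^*$.*

This proof is also in Appendix A. For instance, if $p$ has full support and every source takes at least two values, then every agreement set has positive probability under both $\mathbb P_+$ and $\mathbb P_-$. All informative and misinformative atoms are then strictly positive.

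### B. Differentiability of the atoms

Suppose that the alphabets are finite, as in [3]. Solving (3) recursively writes each atom as a linear combination of the values (1), with integer coefficients that do not depend on $p$. Each value (1) is, up to sign, the logarithm of a sum of entries of $p$ or of a ratio of two such sums. Every one of these sums includes $p(t,s)$.

Hence $i_\cap^{\mathrm{sx}\pm}$, $\pi_\pm^{\mathrm{sx}}$, and $\pi^{\mathrm{sx}}$ are real-analytic in $p$ wherever $p(t,s)>0$. In particular they are continuously differentiable on the interior of the probability simplex, as stated in [3].

## V. Discussion

### A. Shared exclusions as an average of minima

The proof explains how a measure defined without a minimum can have the non-negativity typical of minimum-type measures. Continue the draws indefinitely, and let $\tau_{\mathbf a}$ be the index of the first draw that $\mathbf a$ fails to exclude. Write $H_j=\sum_{k=1}^j1/k$, with $H_0=0$. The first $k$ draws lie in $E_\alpha$ exactly when $\min_{\mathbf a\in\alpha}\tau_{\mathbf a}>k$. Summing the probabilities of these events with weights $1/k$ gives

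$$
i_\cap^{\mathrm{sx}\pm}(t:\alpha)=\frac1{\ln2}\,\mathbb E_\pm\Bigl[\min_{\mathbf a\in\alpha}H_{\tau_{\mathbf a}-1}\Bigr]. \tag{5}
$$

The quantity $H_{\tau_{\mathbf a}-1}$ is Li's harmonic information measure [8] of the collection $\mathbf a$. Thus $i_\cap^{\mathrm{sx}\pm}$ is a positive mixture of min-extensions in the sense of Jansma and Rosas [9], and the nonempty $\Gamma_k$ form the corresponding chain of thresholds. Exchanging the minimum and the expectation in (5) gives the two components of the measure of Finn and Lizier [2]. The two proposals thus differ only in the order of these operations.

### B. Scope of the argument

Theorem IV.1 needs neither finite alphabets nor full support. The assumption $p(t,s)>0$ serves only to make (1) defined and finite at all nodes. If it fails but $\mathbb P_\pm$ is defined, the nodes where (1) is finite form a lower set of the lattice (see Appendix A), and the proof applies on that set unchanged.

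The theorem concerns the two components separately. Their difference $\pi^{\mathrm{sx}}$ can be negative, as the first example shows.

## VI. Examples

We evaluate (4) on three distributions treated in [3]. The probabilities of $\Gamma_k$ can be read off from the law of the agreement set $M$.

### A. Probability distribution XOR

Let $S_1,S_2$ be independent fair bits and $T=S_1\oplus S_2$. Under $\mathbb P_+$, the set $M$ is uniform on the four subsets of $\{1,2\}$. Under $\mathbb P_-$, it is $\emptyset$ or $\{1,2\}$, with probability $1/2$ each. For every realization of positive probability we obtain:

| $\beta$ | $\Pr_+(\Gamma_k=\beta)$ | $\pi_+^{\mathrm{sx}}$ | $\Pr_-(\Gamma_k=\beta)$ | $\pi_-^{\mathrm{sx}}$ |
|---|---|---|---|---|
| $\{1\}\{2\}$ | $4^{-k}$ | $\log_2\frac43$ | $2^{-k}$ | $1$ |
| $\{1\}$ or $\{2\}$ | $2^{-k}-4^{-k}$ | $\log_2\frac32$ | $0$ | $0$ |
| $\{1,2\}$ | $(3/4)^k-2\cdot2^{-k}+4^{-k}$ | $\log_2\frac43$ | $0$ | $0$ |

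The net shared, unique, and synergistic atoms are $-0.585$, $0.585$, and $0.415$ bits, in agreement with [3].

### B. Probability distribution RndErr

Here $(s_1,s_2,t)=(0,0,0)$ and $(1,1,1)$ have probability $3/8$ each, while $(0,1,0)$ and $(1,0,1)$ have probability $1/8$ each. At the realization $(0,1,0)$,

$$
\Pr\nolimits_+\bigl(\Gamma_k=\{\{1,2\}\}\bigr)=(7/8)^k-2\cdot2^{-k}+8^{-k},
$$

so the informative synergy is $\log_2(16/7)$. The arXiv version of [3] lists this atom as $\log_2(16/17)$. That negative value is a misprint and not an exception to the theorem.

### C. Probability distribution 3-bit parity

Let $T$ be the parity of three independent fair bits. Under $\mathbb P_-$, the set $M$ is uniform on $\{1\},\{2\},\{3\},\{1,2,3\}$. By Theorem IV.3, a misinformative atom is nonzero exactly when $\beta^*$ consists of singletons. This holds for seven of the eighteen nodes:

- the three nodes $\{i\}\{j\}$, each with value $\log_2(4/3)$;
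- the three nodes $\{i\}\{j,l\}$, each with value $\log_2(9/8)$;
- the node $\{1,2\}\{1,3\}\{2,3\}$, with value $\log_2(32/27)$.

These values add up to $-\log_2p(s\mid t)=2$ bits, as they must.

## Appendix A: Supporting proofs

*Proof of Theorem IV.2.* By (1), $i_\cap^{\mathrm{sx}\pm}(t:\alpha)$ is an increasing function of $\mathbb P_\pm(E_\alpha)$. The event $E_\alpha$ does not depend on the order of the collections, and adding a collection can only shrink it. A superset of $\mathbf a$ excludes every outcome that $\mathbf a$ excludes, so adding a superset of a member of $\alpha$ leaves $E_\alpha$ unchanged. For $\alpha=\{\mathbf a\}$, the complement of $E_\alpha$ is $\{S_{\mathbf a}=s_{\mathbf a}\}$, which gives self-redundancy.

Finally, if $\beta\preceq\alpha$, then every member of $\alpha$ contains a member of $\beta$, so $E_\beta\subseteq E_\alpha$. This gives monotonicity on the lattice. It also shows that the nodes with $\mathbb P_\pm(E_\alpha)<1$ form a lower set, as used in Section V B. ∎

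*Proof of Theorem IV.3.* Regard the empty set as not decisive. A set $\mathbf a\subseteq[n]$ then fails to be decisive exactly when $\mathbf a\subseteq M(\omega_j)$ for some $j\le k$. On the other hand, $\Gamma_k=\beta$ means that the non-decisive sets are exactly those containing no member of $\beta$. Both families are closed under taking subsets, so they coincide exactly when their maximal elements do. Hence $\Gamma_k=\beta$ if and only if the maximal sets among $M(\omega_1),\dots,M(\omega_k)$ are precisely the members of $\beta^*$.

If some $\mathbf m\in\beta^*$ has $\mathbb P_\pm(M=\mathbf m)=0$, this event has probability zero for every $k$, and (4) vanishes. Otherwise take $k=|\beta^*|$, which is at least $1$ because the empty set contains no member of $\beta$. Then

$$
\Pr\nolimits_\pm(\Gamma_k=\beta)=k!\prod_{\mathbf m\in\beta^*}\mathbb P_\pm(M=\mathbf m)>0,
$$

and (4) is positive. ∎
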